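# Akaike's Correction and the Minimal Clustering Penalty for Normal Mixture Regression Models With Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

We study the joint selection of the number $K$ of components and the number $p$ of nested variables in normal mixture regression. We assume centered Gaussian covariates, no intercepts, a fixed true model with $K^0$ components, bounded $K$, and $(\log n)^2\le p\le n^{1-\varepsilon_0}$. The likelihood is maximized over a large bounded parameter set under the usual variance ratio constraint. For $K\ge K^0$ we expand the likelihood ratio statistic with error $o(p)$, and the expansion is free of the unknown parameters. We deduce that Akaike's bias correction is asymptotic to $2K^0p$ when $K=K^0$, but to $2(K-K^0)p\log\log n$ when $K>K^0$. Consequently, the Akaike information criterion retains the largest permitted number of components and nearly all variables. When the true coefficients decay polynomially and enough variables are offered, every criterion whose penalty is a multiple of the parameter count has asymptotic efficiency zero, even if the multiple depends on the data. A separate penalty for components restores efficiency, and we determine how large it must be.

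KEY WORDS: Akaike information criterion; Asymptotic efficiency; Likelihood ratio; Minimal penalty; Mixture models; Variable selection.

## 1. INTRODUCTION

Mixture regression models are used when a population consists of unobserved groups that respond differently to the same explanatory variables. The analyst must decide how many groups and how many variables to retain. With a single group, Akaike (1973) showed that twice the maximized log-likelihood overstates predictive performance by about twice the number of parameters. Shibata (1981) showed that the resulting criterion, the AIC, predicts asymptotically as well as the best candidate.

Naik, Shi, and Tsai (2007) sought the corresponding theory for mixtures. In their simulations the AIC chose too many components, and the spurious components brought irrelevant variables with them. They therefore proposed the mixture regression criterion (MRC), which contains a separate clustering penalty. However, their bias calculation concerns the complete-data likelihood and replaces estimated membership probabilities by true ones. Their efficiency theorem assumes that the selected model is eventually large enough. Three questions remain. What is Akaike's correction for a mixture with surplus components? Is a separate clustering penalty necessary? If so, how large must it be?

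Most existing theory holds the dimension fixed. Under moment conditions on the scores, the likelihood ratio converges to a functional of a Gaussian process (Dacunha-Castelle and Gassiat 1999; Zhu and Zhang 2004), and training and prediction errors have similar representations (Amari, Park, and Ozeki 2006; Watanabe 2009). For two univariate normal components with an unbounded mean, it grows like $\log\log n$ (Hartigan 1985; Liu and Shao 2004). Keribin (2000) and Gassiat and van Handel (2013) studied consistent order selection, and Hao and Kasahara (2025) showed that the AIC overclusters with positive probability in panel mixtures. Khalili, Liu, Nguyen, and Ho (2026) obtained consistent variable selection in overfitted mixtures with fixed $p$. For growing $p$, oracle inequalities are available with extra constants and logarithmic factors (Devijver 2015). To our knowledge, neither Akaike's correction nor a sharp penalty has been determined for these models when $p$ grows.

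This article answers the three questions for normal mixtures with centered Gaussian covariates, under the assumptions of Section 2. A surplus component requires a correction of $2p\log\log n$, whereas the AIC charges about $2p$. This accounts for both failures that Naik et al. observed. It also implies that, for polynomially decaying coefficients, no common price per parameter can serve for both components and variables. Adding a clustering penalty to the AIC gives an efficient criterion, with no assumption about which model is selected.

Section 2 describes the model and gives the correction. Section 3 treats model selection, and Section 4 concludes. The appendixes contain the proofs.

## 2. AKAIKE'S CORRECTION FOR MIXTURE REGRESSION MODELS

### 2.1 Model Structure

We observe $n$ independent copies of $(x,y)$, where $x$ is a sequence of independent standard normal variables. Any nondegenerate centered Gaussian sequence reduces to this case by Gram–Schmidt orthogonalization, which preserves nested models. For $\theta=(\beta,\sigma^2)$, let $g_\theta(y\mid x)$ be the normal density with mean $x'\beta$ and variance $\sigma^2$. The true conditional density is

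$$f^0=\sum_{k=1}^{K^0}\alpha_k^0\,g_{\theta_k^0},$$

where the $\alpha_k^0$ are positive, the $\theta_k^0$ are distinct, and each $\beta_k^0$ is square summable. The true model does not depend on $n$, and it may have finitely or infinitely many nonzero coefficients.

Let $f_p$ be the true density of $y$ given the first $p$ variables. It is again a $K^0$-component mixture regression, in which the omitted variables are absorbed into the variances. For $K^0=1$, this is the setting of Breiman and Freedman (1983).

### 2.2 Model Estimation

The candidate model $\mathcal M(K,p)$ consists of the mixtures $\sum_{k=1}^K\alpha_kg_{\theta_k}$ that use the first $p$ variables and satisfy

$$|\beta_k|\le R,\qquad R^{-1}\le\sigma_k\le R,\qquad \min_{k,l}\sigma_k/\sigma_l\ge c .$$

The last constraint is that of Hathaway (1985), which Naik et al. also imposed. Weights may be arbitrarily small, and components may coincide. Let $\hat f_{K,p}$ be a global maximizer of the likelihood, and let $\ell(K,p)$ be the maximized log-likelihood.

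*Assumption 1.* The constants $c$ and $R$ are fixed. With $\sigma^0_{\max}=\max_k\sigma_k^0$, they satisfy $0<c<\min_k\sigma_k^0/\sigma^0_{\max}$, $R>\max_k|\beta_k^0|+\sigma^0_{\max}$, and $R>1/(c\,\sigma^0_{\max})$.

*Assumption 2.* The candidates are the pairs with $1\le K\le\bar K$ and $(\log n)^2\le p\le q_n$. Here $\bar K>K^0$ is fixed, and $q_n\le n^{1-\varepsilon_0}$ for some $\varepsilon_0>0$.

### 2.3 The Likelihood Ratio, the Loss, and the Correction

Write

$$G(f)=\sum_{i=1}^n\log\frac{f(y_i\mid x_i)}{f_p(y_i\mid x_i)},\qquad \mathrm{KL}(f)=E\log\frac{f_p}{f},$$

where $E$ averages over a new observation from the true model. Akaike's correction $\mathrm{AC}(K,p)$ is the expectation over the sample of $2\ell(K,p)-2nE\log\hat f_{K,p}$. Define

$$\gamma(N)=\log\log N+\log\log\log N+1+\log\frac{2-c^2}{8-2c^2}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold. For large $n$, with probability at least $1-n^{-5}$, all candidates with $K\ge K^0$ satisfy

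$$2G(\hat f_{K,p})=p\{K^0+(K-K^0)\,\gamma(n/p)+o(1)\}\tag{1}$$

and

$$2n\,\mathrm{KL}(\hat f_{K,p})=p\{K^0+(K-K^0)\log\log n\}\{1+o(1)\}.\tag{2}$$

Moreover,

$$\mathrm{AC}(K,p)=2p\{K^0+(K-K^0)\log\log n\}\{1+o(1)\}.\tag{3}$$

The $o(1)$ terms are bounded by a deterministic null sequence, uniformly over these candidates.

As in Wilks's theorem, the expansion (1) does not involve the true parameter values. It does not involve $R$ either. By (3), Akaike's own principle charges the parameters of a surplus component at the rate of Hannan and Quinn (1979).

The mechanism is as follows. A surplus component receives a tiny weight and points in a direction $u$ unrelated to $y$. Its slope is so large that the Fisher information for its weight is infinite (for this phenomenon, see Li, Chen, and Marriott 2009). The likelihood is then driven by observations with $|x'u|$ of order $(\log n)^{1/2}$, so small rotations of $u$ produce nearly independent fits. The maximum over these fits gives the leading term of $\gamma$.

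The constant term of $\gamma$ is needed for (2). In the proof, a fit can attain this constant only if its gain comes from many small changes in the density. For such a fit, the loss on new data equals the gain on the sample to first order.

## 3. JOINT SELECTION OF COMPONENTS AND VARIABLES

The predictive loss of a candidate is

$$\mathcal L(K,p)=2nE\log(f^0/\hat f_{K,p})=B(p)+2n\,\mathrm{KL}(\hat f_{K,p}),\qquad B(p)=2nE\log(f^0/f_p).$$

Let $\mathcal L^*$ be the smallest loss over all candidates, and put $\mathcal R_n=\min_p\{B(p)+K^0p\}$. A selection $(\hat K,\hat p)$ is *asymptotically efficient* if $\mathcal L(\hat K,\hat p)/\mathcal L^*\to1$ in probability.

### 3.1 Criteria That Count Parameters

For $a\ge0$, let $(\hat K_a,\hat p_a)$ minimize $-2\ell(K,p)+a\{K(p+2)-1\}$. The AIC has $a=2$, and the Bayes information criterion has $a=\log n$.

**Theorem 2.** Let Assumptions 1 and 2 hold.

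(a) If $a=o(\log\log n)$, then $P(\hat K_a=\bar K)\to1$ and $\hat p_a/q_n\to1$ in probability.

(b) Suppose that $\sum_k\sum_{j>p}(\beta_{kj}^0)^2\asymp p^{-s}$ for some $s>0$, and that $q_n\ge n^{1/(1+s)}$. Then

$$\inf_{a\ge0}\ \mathcal L(\hat K_a,\hat p_a)/\mathcal L^*\to\infty\quad\text{in probability.}$$

Part (a) holds even when every variable is irrelevant. Because of the infimum, part (b) also covers multipliers calibrated from the data, as in the slope heuristic of Birgé and Massart (2007).

### 3.2 Asymptotic Efficiency With a Clustering Penalty

Now let $(\hat K,\hat p)$ minimize

$$-2\ell(K,p)+2Kp+K\lambda_n.\tag{4}$$

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) If $\lambda_n\ge q_n\gamma(n/q_n)$ and $\lambda_n=o(n)$, then $P(\hat K=K^0)\to1$ and the selection is asymptotically efficient.

(b) Suppose that $\mathcal R_n=o(q_n)$ and that $\lambda_n=q_n\{\gamma(n/q_n)+u\}$ for a constant $u$. Put

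$$u^*=-2-K^0/(\bar K-K^0).$$

If $u>u^*$, then the conclusions of (a) hold. If $u<u^*$, then $P(\hat K=\bar K)\to1$, and in probability $\hat p/q_n\to1$ and $\mathcal L(\hat K,\hat p)/\mathcal L^*\to\infty$.

*Remark 1.* The choice $\lambda_n=q_n\gamma(n/q_n)$ involves only known quantities. The condition $\mathcal R_n=o(q_n)$ says that the list of variables extends well beyond those worth retaining.

*Remark 2.* Theorems 2 and 3 support the proposal of Naik et al. that components need a penalty of their own, but they are not statements about the MRC. Its term $-2\sum_k\hat n_k\log\hat\alpha_k$ has order $n$. Hui, Warton, and Foster (2015) showed that complete-data criteria of this kind can retain too few components.

*Remark 3.* The expression $\log d+\log\log d+1$, from which $\gamma$ arises, is known from the maximum of a random homogeneous polynomial of degree $d$ on a sphere. Those results let the dimension grow before the degree (Auffinger, Ben Arous, and Černý 2013; Perry, Wein, and Bandeira 2020). We need both to grow together, and Lemma C.1 supplies the lower bound by refining the conditioned second moment method of Perry et al. We also borrow the comparison of mixtures through their moments (Doss, Wu, Yang, and Zhou 2023), parameter randomization (Catoni 2007), and Lindeberg's method for maxima (Chatterjee 2005).

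## 4. CONCLUDING REMARKS

In the setting studied here, a surplus component is unboundedly more costly than its parameter count suggests, and efficient selection can be achieved by pricing components and variables separately. The results are asymptotic, hold for each fixed true model, and concern the global maximum of the likelihood. Iterated logarithms grow very slowly, so we do not offer $\gamma$ as a finite-sample calibration.

Three problems remain open. The first is to allow intercepts, unbounded coefficients, and non-Gaussian designs. The second is to allow different, nonnested sets of variables in different components. The third is to let $p$ be proportional to $n$.

## APPENDIX A: PRELIMINARY LEMMAS

Fix $K$ and any sequence $p=p(n)$ allowed by Assumption 2. Until the end of the proof of Theorem 1, $x$ denotes the first $p$ variables and $f_0$ denotes $f_p$. We write $(\alpha_j^0,\theta_j^0)$ for the parameters of $f_0$, which converge to those of $f^0$, and $\sigma_*$ for its largest standard deviation. Put

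$$m=K-K^0,\qquad L=\log(n/p),\qquad\rho=c^2,\qquad d=\frac{2-\rho}{8-2\rho}\,L.$$

Then $L\asymp\log n$ and $\gamma:=\gamma(n/p)=\log d+\log\log d+1+o(1)$.

The Hellinger distance $H=H(f)$ is defined by $H^2=E\{(f/f_0)^{1/2}-1\}^2$, and $\|\cdot\|$ is the $L^2$ norm under the true model. Constants $C$ may change from line to line. "With high probability" (whp) means with probability $1-O(n^{-7})$. A bound $o(p)$ holds whp if the bound $\varepsilon p$ does for each $\varepsilon>0$. Standard inequalities used without citation can be found in Boucheron, Lugosi, and Massart (2013).

Let $V_0$ be a $K^0$-dimensional subspace containing the $\beta_j^0$, and split $x$ accordingly into $(x_0,x_\perp)$. Then $x_\perp$ has dimension $p_1=p-K^0$ and is independent of $(x_0,y)$.

Let $\mathcal F$ be the class of mixtures with at most $\bar K$ components, $|\beta_k|\le2R$, and $(2R)^{-1}\le\sigma_k\le2R$. A bounded number of such mixtures depend on $(x,y)$ only through a vector $\omega$ of bounded dimension, consisting of $y$ and coordinates of $x$ in a subspace containing $V_0$. We have $|\log f|\le C(1+|\omega|^2)$, and $|\omega|$ is uniformly sub-Gaussian under all laws used below. Fix $T=C_0\sqrt L$ such that $|\omega|>T$ has probability at most $n^{-40}$ under these laws.

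To *round* a mixture, raise weights below $e^{-n^2}$ to that value. Then move the coefficient vectors, variances, and log-weights to nets of mesh $n^{-C}$, and renormalize. This changes $\log f$ by at most $n^{-10}$ wherever $|x|^2+y^2\le n$, and hence whp at every observation. The number of rounded mixtures is at most $n^{Cp}$. It is at most $n^C$ if the coefficient vectors lie in a given space of bounded dimension.

**Lemma A.1.** Whp, $G(f)\le-nH^2/2+Cp\log n$ for all $f\in\mathcal F$. For mixtures whose coefficient vectors lie in $V_0$, the last term can be replaced by $C\log n$.

*Proof.* The mean of $e^{G(f)/2}$ is $(1-H^2/2)^n$. Apply Markov's inequality and a union bound over rounded mixtures. ∎

**Lemma A.2.** For $f\in\mathcal F$, let $\nu$ be the mixing measure of $f$ minus that of $f_0$. Restrict $\beta$ to the span of their coefficient vectors. If $\Phi(\theta)$ and its derivatives of order at most $2\bar K$ are bounded by $M$ on the parameter set, then $|\int\Phi\,d\nu|\le CMH$.

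*Proof.* There is a polynomial of degree less than $2\bar K$ that agrees with $\Phi$ at the atoms of $\nu$ and has coefficients bounded by $CM$. Indeed, the interpolant of Kergin (1980) is a sum of integrals of derivatives of $\Phi$ over simplices spanned by the atoms (Micchelli 1980). So it suffices to treat monomials.

Under $g_\theta$, the mean of $\exp(s'x+ty-|s|^2/2)$ is $\exp\{ts'\beta+t^2(|\beta|^2+\sigma^2)/2\}$. Comparing Taylor coefficients shows that each monomial in $\theta$ is the mean of a fixed polynomial $Q(\omega)$. By the Cauchy–Schwarz inequality, the means of $Q$ under $f$ and $f_0$ differ by at most $CH$. ∎

Apply the lemma to bump functions around the $\theta_j^0$ and to $\prod_j|\theta-\theta_j^0|^2$. It follows that $H\ge1/C$ when $K<K^0$. It also follows that if $nH^2\le Cp\log n$, then the components can be numbered so that

$$\alpha_j\ge1/C\quad\text{and}\quad|\theta_j-\theta_j^0|\le n^{-1/C}\qquad(j\le K^0).$$

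We call such a mixture *local*, and call its components $k>K^0$ *surplus*. By Lemma A.1, whp every $f\in\mathcal F$ with $G(f)\ge0$ is local.

Let $\chi$ be a smooth function with values in $[0,1]$ that equals 1 near the $\theta_j^0$ and is supported in small fixed balls around them. For local $f$, put

$$a_k=\alpha_k\{1-\chi(\theta_k)\},\qquad w_k=\frac{a_kg_{\theta_k}}{f_0},\qquad w=\sum_{k>K^0}w_k,\qquad v=\int\frac{\chi g_\theta}{f_0}\,d\nu .$$

Lemma A.2, applied to $1-\chi$ and to $\chi g_\theta/f_0$, gives

$$D:=f/f_0-1=v+w,\qquad 0\le a_k\le CH,\qquad|v|\le CHe^{\eta|\omega|^2}.\tag{A.1}$$

Shrinking the balls makes $\eta>0$ as small as we please. Fix it so that $e^{4\eta|\omega|^2}$ has bounded mean under all our laws and $He^{\eta|\omega|^2}=o(1)$ for $|\omega|\le3T$.

Next, let $\bar f$ be local, and let $b=(b_1,\dots,b_{K^0})$ with $b_j\perp V_0$ and $n|b|^2\le Cp\log n$. Obtain $f$ from $\bar f$ by the replacements

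$$(\beta_j,\sigma_j^2)\mapsto(\beta_j+b_j/\alpha_j,\ \sigma_j^2-|b_j|^2/\alpha_j^2),\qquad j\le K^0.\tag{A.2}$$

Put $s_b=\sum_j(x'b_j)t_j$, where $t_j=(y-x'\beta_j^0)g_{\theta_j^0}/\{(\sigma_j^0)^2f_0\}$.

**Lemma A.3.** There is a random $\hat b$ such that, whp, $n|\hat b|^2\le Cp$ and $n\|s_{\hat b}\|^2=K^0p+o(p)$, and uniformly in $(\bar f,b)$,

$$2G(f)-2G(\bar f)=2nE(f/\bar f-1)+K^0p-n\|s_b-s_{\hat b}\|^2+o(p),\tag{A.3}$$

$$2n\mathrm{KL}(f)-2n\mathrm{KL}(\bar f)=-2nE(f/\bar f-1)+n\|s_b\|^2+o(p).\tag{A.4}$$

*Proof.* Let $X=\log(f/\bar f)$. Then $|X|+|s_b|\le C|b|(1+|\omega|^2)$, and

$$X=\sum_j(x'b_j)\frac{y-x'\beta_j}{\sigma_j^2}\,\frac{g_{\theta_j}}{\bar f}+O\{|b|^2(1+|\omega|^4)\}.$$

The functions $g_{\theta_j}/\bar f$ and $g_{\theta_j^0}/f_0$ are bounded. Because $\bar f$ is local, their ratio is $1+O(n^{-1/C})$ outside a set of probability $O(n^{-1/C})$. Hence $\|X-s_b\|\le n^{-1/C}|b|$. Expanding $e^X$ gives

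$$EX=E(f/\bar f-1)-\|s_b\|^2/2+o(p/n),$$

which is (A.4).

By the Cauchy–Schwarz inequality, $E|X-s_b|^r\le n^{-1/C}r!(C|b|)^r$ for $r\ge2$. Bernstein's inequality and a union bound over rounded pairs $(\bar f,b)$ show that the sample sum of $X-EX-s_b$ is uniformly $o(p)$ whp.

Let $\Sigma$ be the matrix with entries $Et_jt_l$. It has a positive definite limit, because derivatives of distinct normal densities are linearly independent. Let $S$ be the $K^0\times p_1$ matrix whose $j$th row is the sample sum of $t_jx_\perp'$, and let the $\hat b_j$ be the rows of $(n\Sigma)^{-1}S$. The sample sum of $s_b$ then equals $nE(s_bs_{\hat b})$. Given the observed values of $(x_0,y)$, the columns of $S$ are independent centered normal vectors, whp with covariance $n\{\Sigma+o(1)\}$. So $n\|s_{\hat b}\|^2$ is $1+o(1)$ times a $\chi^2_{K^0p_1}$ variable. Completing the square gives (A.3). ∎

## APPENDIX B: THE UPPER BOUND

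Let $m\ge1$. Let $\mathcal F_m$ be the class of local $K$-component mixtures whose surplus variances are at least $\rho\sigma_*^2-n^{-1/C}$ and whose coefficient vectors lie in the sum of $V_0$ and some $m$-dimensional space.

For a surplus component, let $r_ku_k$ be the part of $\beta_k$ orthogonal to $V_0$, where $|u_k|=1$. Define

$$\kappa_k=\frac{r_k}{\sigma_k},\qquad e_k=\frac{y-x'\beta_k}{\sigma_k},\qquad I_k=E\frac{\kappa_k^2e_k^2w_k^2}{1+w_k}.$$

We also use the functions

$$A(w)=\int_0^w\Big\{1-\frac{\log(1+t)}t\Big\}dt,\qquad\Psi(D)=\min\{(1+D)\log(1+D)-D,\ 3|D|\}.$$

The function $A$ is convex, with $A'(w)\le\min(1,w)$ and $A(w)\asymp\min(w,w^2)$. Also $E\Psi(D)\asymp H^2$. Write $D_+=\max(D,0)$. Since $\log(1+D)>2D/(2+D)$ for $D>0$, we have

$$2A(D_+)\le\Psi(D),\qquad\sup_{|D|\ge\varepsilon}\frac{2A(D_+)}{\Psi(D)}<1\quad\text{for each }\varepsilon>0.\tag{B.1}$$

**Lemma B.1.** Uniformly over $\mathcal F_m$,

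$$\sum_{k>K^0}I_k\le4d\,EA(D_+)+o(L)(H^2+p/n).$$

*Proof.* Fix $k$, put $z=x'u_k$, and drop the subscript except on $w_k$. By (A.1), $w_k\le|D|+|v|$, so $EA(w_k)\le CH^2$.

Put $A_1(w)=wA'(w)=w-\log(1+w)$ and $A_2(w)=wA_1'(w)=w^2/(1+w)$. Both $A_2/w^2$ and $A_1/w^2$ decrease, so $A_2\le2A_1\le4A$. We have $\partial_zw_k=\kappa ew_k$ and $\partial_ze=-\kappa$. Two Gaussian integrations by parts in $z$ give

$$E\{(z^2-1)A(w_k)\}=I-\kappa^2EA_1(w_k).$$

We also have $I\le4\kappa^2E\{e^2A(w_k)\}$. A convex combination of the two resulting bounds yields

$$I\le\frac{4\kappa^2}{1+4\kappa^2}E\{(z^2+e^2)A(w_k)\}+CH^2.\tag{B.2}$$

Write $a=e^{-L+tL/2}$. It suffices to argue along subsequences on which $t$, $r$, and $\sigma$ converge, allowing $t\to-\infty$. We use the same letters for the limits, in units in which $\sigma_*\to1$. Then $\sigma^2\ge\rho$, and $a\le CH$ gives $t\le1$.

Under $g_{\theta_k}$ the pair $(z,e)$ is standard normal, and $A(w_k)\le w_k$. Hence the set $\{z^2+e^2>(t_++\varepsilon)L\}$ contributes $o(p/n)$ to (B.2), for each $\varepsilon>0$. Therefore

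$$I\le\Big(\frac{4\kappa^2t_+}{1+4\kappa^2}+2\varepsilon\Big)L\,E\{A(w_k);\ z^2+e^2>\sqrt L\}+C\sqrt L\,H^2+o(p/n).\tag{B.3}$$

We claim that $4\kappa^2t_+/(1+4\kappa^2)\le4d/L$. We may assume that $t>0$ and $r>0$. Take constants with $\bar z^2+\bar e^2<t$, and put $\bar y=r\bar z+\sigma\bar e$. The box

$$|x_0|\le1,\qquad|z-\bar z\sqrt L|\le1,\qquad|e-\bar e\sqrt L|\le1$$

has probability $P_0=\exp\{-L(\bar z^2+\bar y^2)/2+o(L)\}$, and on it

$$w_k=\exp\{L(t-2-\bar e^2+\bar y^2)/2+o(L)\}.$$

The bound $EA(w_k)\le CH^2$ gives $P_0\min(w_k,w_k^2)\le e^{-L+o(L)}$. The product $P_0w_k$ exceeds this bound, so $P_0w_k^2$ satisfies it. That is,

$$t-\bar z^2-\bar e^2+(\bar z^2+\bar y^2)/2\le1.$$

Let $\bar z^2+\bar e^2$ increase to $t$ and use homogeneity. We obtain $(r\bar z+\sigma\bar e)^2\le(2/t-1)\bar z^2+(2/t)\bar e^2$ for all $(\bar z,\bar e)$. Equivalently,

$$\frac{r^2t}{2-t}+\frac{\sigma^2t}2\le1.$$

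Since $\sigma^2\ge\rho$, it follows that

$$\frac{1+4\kappa^2}{4\kappa^2t}\ge\frac1t+\frac{\rho}{2(2-t)(2-\rho t)}.$$

On $(0,1]$, the first term on the right has derivative at most $-1$, and the second has derivative at most 1. The right side is thus smallest at $t=1$, where it equals $(4-\rho)/(4-2\rho)=L/(4d)$. This proves the claim.

Finally, convexity gives

$$\sum_kA(w_k)\le A(w)\le A(D_+)+|v|\min(1,D_++|v|).$$

The events in (B.3) lie in $\{|\omega|^2\ge\sqrt L/C\}$. On this set $v$ has $L^2$ norm $o(H)$, so the last term contributes $o(H^2)$. Summing (B.3) over $k$ completes the proof. ∎

**Lemma B.2.** Let $\vartheta\in\{0,2\}$. Whp, uniformly over $\mathcal F_m$,

$$G(f)\le\frac{mp}2\{\log d+\log\log d+\vartheta+o(1)\}-\frac n{\log d}\{\vartheta E\Psi(D)-2EA(D_+)-o(H^2)\}.$$

*Proof.* A member of $\mathcal F_m$ is a function of $\omega=(x_0,z,y)$, where $z=U'x_\perp$ and $U$ is a $p_1\times m$ matrix with orthonormal columns. Call its weights, variances, and coefficients on $(x_0,z)$ its *shape*. The expectations in the lemma depend only on the shape, and rounding changes them by $o(1/n)$. So we may restrict attention to $n^C$ shapes.

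Fix a shape and a small $\varepsilon>0$. Let $\xi_k\in\mathbb R^m$ be the coefficient of $z$ in component $k$, and regard each $u_k$ as a unit vector in $\mathbb R^m$.

*Step 1: Randomization.* Put

$$\delta^2=\frac1{d\log d},\qquad\Delta=\delta^2\Big(\sum_{k>K^0}u_ku_k'+\varepsilon I\Big)^{-1}.$$

Then $\delta T\to0$. For all real numbers $c_k$,

$$\Big(\sum c_ku_k\Big)'\Delta\Big(\sum c_ku_k\Big)\le\delta^2\sum c_k^2.\tag{B.4}$$

Let $\pi$ be the law of a $p_1\times m$ matrix $\Gamma$ with independent $N(0,1/p_1)$ entries. Let $\pi_U$ be the law of $V=U+\Gamma\Delta^{1/2}$. By the arithmetic–geometric mean inequality, the relative entropy of $\pi_U$ with respect to $\pi$ satisfies

$$\frac{p_1}2(\operatorname{tr}\Delta-\log\det\Delta)\le\frac{mp}2\log\{(1+\varepsilon)d\log d\}+o(p).\tag{B.5}$$

Under $\pi_U$ we have $V'x_\perp=z+\zeta$, where $\zeta\sim N(0,\varsigma\Delta)$ and $\varsigma=|x_\perp|^2/p_1$. Whp, $\varsigma=1+o(1)$ at every observation.

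Let a tilde indicate that each variance $\sigma_k^2$ has been replaced by $\sigma_k^2-\min(\varsigma,2)\xi_k'\Delta\xi_k$, with the $a_k$ unchanged. Then $\tilde f$ is still a conditional density of $y$ given $x$, and at every observation

$$E_\zeta\tilde f(z+\zeta)=f(z).$$

*Step 2: The cost at one observation.* Put $X=\tilde f(z+\zeta)/f(z)$ and $J=-E_\zeta\log X$. Jensen's inequality over the components shows that $J\le C_1\delta^2(1+|\omega|^2)$ for all $\omega$.

For $|\omega|\le3T$ we have three sharper estimates, in which $g=\zeta/\delta$ is uniformly sub-Gaussian:

$$|\log X|\le o(1)(1+|g|^2),$$

$$\tilde w_k(z+\zeta)=w_k(z)\exp\{\kappa_ke_ku_k'\zeta+O(\delta^2L+|\zeta|^2)\},\tag{B.6}$$

$$|\tilde v(z+\zeta)-v(z)|\le CH(\delta+|\zeta|)e^{\eta|\omega|^2+C|\zeta|^2}.\tag{B.7}$$

The first two follow from the form of the normal density. For the third, apply Lemma A.2 to $\chi(\theta)\{\tilde g_\theta(z+\zeta)-g_\theta(z)\}/f_0$. The true components have $\xi=0$ and are unaffected by the tilde.

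Because $E_\zeta X=1$,

$$J=E_\zeta(X-1-\log X)\le\tfrac12E_\zeta\{(X-1)^2e^{|\log X|}\}.$$

Put $\tau_k=w_k/(1+w)$, and recall that $f/f_0=(1+w)\{1+o(1)\}$ in this region. The triangle inequality, (B.4), (B.6), and (B.7) give

$$\sqrt{2J}\le\{1+o(1)\}\delta\Big(\sum\kappa_k^2e_k^2\tau_k^2\Big)^{1/2}+o(\delta\sqrt L)\sum\tau_k+C\delta He^{\eta|\omega|^2}.$$

Since $e_k^2\le CL$, for large $n$ we obtain

$$J\le h_0(\omega):=\frac{\delta^2}2\sum(\kappa_k^2e_k^2+\varepsilon L)\tau_k^2+\varepsilon\delta^2LH^2e^{2\eta|\omega|^2}.$$

In this region $h_0=o(1)$ and $|\nabla_zh_0|\le C\sqrt L\,h_0$. Moreover, $\sqrt L\,|\zeta|\to0$ in probability. Consequently, the function

$$h=(1+\varepsilon)h_0\,1\{|\omega|\le3T\}+2C_1\delta^2(1+|\omega|^2)\,1\{|\omega|>T\}$$

satisfies

$$J\le E_\zeta h(z+\zeta)\tag{B.8}$$

at every observation. Here the first term of $h$ is used when $|\omega|\le2T$, and the second otherwise.

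*Step 3: An exponential moment.* Call $V$ *good* if the entries of $V'V-I$ are at most $L^{-1}(\log L)^{-1/4}$ in absolute value. With $\pi_U$-probability at least $1-n^{-10}$, these entries are $O\{\delta^2+\delta(\log n/p)^{1/2}\}$. Since $p\ge(\log n)^2$, such a $V$ is good.

Fix a good $V$, and evaluate $\tilde F=\tilde f/f_0$ and $h$ at $z=V'x_\perp$. On $\{|\omega|\le T\}$, the density of this $z$ is $1+o(1)$ times the standard normal density. By (B.6) and (B.7) with $\zeta=0$, on the same set

$$|\tilde F-1-D|\le o(1)\big(|D|+He^{\eta|\omega|^2}\big).\tag{B.9}$$

Put $\lambda=1-\vartheta/\log d$. The function $1+\lambda t-(1+t)^\lambda$ is nonnegative, and uniformly in $t\ge-1/2$ it is at least $(1-\lambda)\{1-o(1)\}\Psi(t)$. To see this, compare second derivatives on bounded intervals and use convexity for large $t$. Also, $|\Psi'(t)|\le C\min(1,|t|)$ in this range. Since $E\tilde F=1$, (B.9) gives

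$$E\tilde F^\lambda\le1-(1-\lambda)\{E\Psi(D)-o(H^2)\}+n^{-4}.$$

On $\{|\omega|\le T\}$ we have $\tilde F^\lambda\le\{1+o(1)\}(1+w)$ and $(1+w)\tau_k^2\le w_k^2/(1+w_k)$. The complement of this set contributes negligibly, because $h\le o(1)(1+|\omega|^2)$. Therefore

$$E\{\tilde F^\lambda(e^h-1)\}\le\frac{\delta^2}2\Big(\sum I_k+C\varepsilon LH^2\Big)+n^{-4},$$

where $C$ does not depend on $\varepsilon$. Adding the two bounds and using Lemma B.1, we obtain $E(\tilde F^\lambda e^{\lambda h})\le e^{-\mu}$, where

$$\mu=\{\vartheta E\Psi(D)-2EA(D_+)-C\varepsilon(H^2+p/n)\}/\log d .$$

*Step 4: Change of measure.* With sums taken over the sample, define

$$Y(V)=\lambda\sum_i\log\tilde F+1\{V\text{ good}\}\Big(\lambda\sum_ih+n\mu\Big).$$

For every $V$, the mean of $e^{Y(V)}$ is at most 1. Hence whp $\int e^Yd\pi\le n^C$ for all rounded shapes. By the variational formula for relative entropy, $\int Yd\pi_U$ is then at most the right side of (B.5) plus $C\log n$, simultaneously for all $U$.

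On the other hand, (B.8) gives $\int Yd\pi_U\ge\lambda G(f)+n\mu-o(1)$. The matrices that are not good contribute $o(1)$, by the Cauchy–Schwarz inequality. Divide by $\lambda$, and note that

$$\lambda^{-1}\log(d\log d)=\log(d\log d)+\vartheta+o(1).$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## APPENDIX C: THE LOWER BOUND

**Lemma C.1.** Let $k\to\infty$ through even integers with $k\le\sqrt p$. Let $Z$ be the centered Gaussian process on the unit sphere of $\mathbb R^p$ with covariance $(u'v)^k$. Then

$$(E\max Z)^2\ge p\{\log k+\log\log k+1-o(1)\}.$$

*Proof.* Fix $\varepsilon\in(0,1)$, and let $\pi$ be the uniform distribution on the sphere. Put

$$\lambda^2=p(\log k+\log\log k-\varepsilon),\qquad\Lambda_u=e^{\lambda Z(u)-\lambda^2/2},\qquad s_0=(\log k)^{-2/3}.$$

For a pair $(u,v)$, write $q=u'v$ and $s=k(1-q^2)$. Let $\mathcal A_u$ be the event that

$$Z(u)\le\lambda+\log k,\qquad\int_{s\le s_0}\Lambda_v\,d\pi(v)\le1,\qquad\max Z\ge\lambda+\frac{(1-\varepsilon)p}{2\lambda}.$$

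We first show that $\mathcal A_u$ has probability tending to 1 under the law with density $\Lambda_u$. Under this law, with $v_\perp=v-qu$,

$$Z(v)=(\lambda+g)q^k+\sqrt k\,q^{k-1}\xi'v_\perp+Z_2(v).$$

Here $g$ is standard normal, $\xi$ is standard normal in $u^\perp$, and $Z_2$ is a centered Gaussian process with variance at most $s^2$. The three are independent. The first condition in $\mathcal A_u$ is therefore immediate. For the third, take $v_\perp=\xi/(\lambda\sqrt k)$ with $q>0$, which gives $Z(v)=\lambda+\{1+o_p(1)\}p/(2\lambda)$.

For the second, evenness allows us to take $q>0$. When $s\le s_0$, we have $q^k=1-k|v_\perp|^2/2+O(s_0^2)$ and $q^{k-1}=1+O(s_0)$. Both $\lambda^2s_0^2$ and $\lambda\sqrt p\,s_0^{3/2}$ are $o(p)$. Given typical values of $(g,\xi)$, the conditional mean of the integral is thus at most

$$e^{\lambda^2/2+o(p)}\Big(\frac p{2\pi e}\Big)^{p/2}\int_{\mathbb R^{p-1}}e^{\lambda\sqrt k\,\xi't-\lambda^2k|t|^2/2}dt=\exp\Big\{\frac{\lambda^2}2-\frac p2\log\frac{k\lambda^2}p+o(p)\Big\}.$$

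This equals $e^{-\varepsilon p/2+o(p)}$, and Markov's inequality applies.

It follows that $Y=\int\Lambda_u1_{\mathcal A_u}d\pi(u)$ has $EY\to1$ under the original law. We bound $EY^2$ by dividing the pairs $(u,v)$ into three groups.

Pairs with $s\le s_0$ contribute at most 1, by the second condition in $\mathcal A_u$.

For $s_0<s\le k^{1/10}$, the first condition gives

$$E(\Lambda_u\Lambda_v1_{\mathcal A_u\cap\mathcal A_v})\le e^{\lambda^2/2+o(p)}E(\Lambda_u\Lambda_v)^{1/2}\le\exp\Big\{\frac{\lambda^2}2-\frac{\lambda^2}4(1-e^{-s/2})+o(p)\Big\}.$$

For $1\le t\le k^{1/10}$, the pairs with $s\le t$ have measure at most $(t/k)^{p/2}e^{o(p)}$. So the range $s_0<s\le1$ contributes at most $\exp[p\{\log\log k-(\log k)^{1/3}/C\}]$. The range $1<s\le k^{1/10}$ contributes at most $\exp[p\{\log\log k+(.05-.09)\log k\}]$. Both tend to 0.

For $s>k^{1/10}$, we have $E\Lambda_u\Lambda_v=\exp(\lambda^2q^k)=e^{o(p/\log k)}$.

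Hence $P(Y>0)\ge(EY)^2/EY^2\ge e^{-o(p/\log k)}$. When $Y>0$, the third condition holds. Comparison with the Gaussian concentration bound $P(\max Z\ge E\max Z+t)\le e^{-t^2/2}$ yields

$$E\max Z\ge\lambda+\{1-\varepsilon-o(1)\}\,p/(2\lambda).$$

Square this inequality and let $\varepsilon\to0$. ∎

**Lemma C.2.** For $K\ge K^0$, whp $2G(\hat f_{K,p})\ge p\{K^0+m\gamma-o(1)\}$.

*Proof.* For $m=0$, apply (A.3) with $\bar f=f_0$ and $b=\hat b$. Now let $m\ge1$ and fix a small $\varepsilon>0$.

*Step 1: A dominant true component.* Put $e_0=2\{L/(4-\rho)\}^{1/2}$ and consider the numbers $x'\beta_l^0+\sigma_l^0e_0$, $l\le K^0$. In the limit, any two true components differ in $\beta$ or in $\sigma$. Hence there are an index $j$ and a set $E_0\subset\{|x_0|\le1\}$, of probability at least $1/C$, on which the $j$th number exceeds all the others by $1/C$. Then $\sigma_j^0=\sigma_*-o(1)$, and the $j$th number remains the largest if $e_0$ is multiplied by $1+o(1)$. With $e=(y-x'\beta_j^0)/\sigma_j^0$, we conclude that

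$$f_0\ge g_{\theta_j^0}/C\ \text{ everywhere},\qquad f_0\le Cg_{\theta_j^0}\ \text{ if }x_0\in E_0\text{ and }e/e_0=1+o(1).\tag{C.1}$$

*Step 2: A surplus component.* Put

$$\rho_1=\rho\sigma_*^2/(\sigma_j^0)^2,\qquad\mu=\tfrac12+L^{-1/2},\qquad r^2=\frac\mu{1-\mu}-\rho_1\mu .$$

Then $r^2\to1-\rho/2$. For a unit vector $u\perp V_0$, let $\theta(u)=(\beta_j^0+\sigma_j^0ru,\ \rho\sigma_*^2)$ and $z=x'u$. Diagonalizing a quadratic form gives

$$\frac{g_{\theta(u)}}{g_{\theta_j^0}}=\rho_1^{-1/2}\exp\Big\{\frac{e^2}2-\frac{(e-rz)^2}{2\rho_1}\Big\}=\rho_1^{-1/2}\exp\Big(\frac{\mu s^2-\tilde\mu\tilde s^2}2\Big).$$

Here $(s,\tilde s)$ is a rotation of $(z,e)$ and $\tilde\mu\asymp1$. The $s$-axis has direction $(r,1)+o(1)$.

For $s_1^2\in[2L-2\log L,\,2L]$, define

$$\tau=L^{-1/4},\qquad a=\tau e^{-\mu s_1^2/2},\qquad w_u=\frac{ag_{\theta(u)}}{f_0}1\{|s|\le s_1\}.$$

By (C.1), $0\le w_u\le C\tau$. At $(s,\tilde s)=(s_1,0)$ we have $z^2\sim4d$ and $e\sim e_0$.

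The first bound in (C.1) shows that the contribution of $(s,\tilde s)$ to $Ew_u^2$ has density at most

$$Ca^2\exp(s^2/\sqrt L-\tilde s^2/2)\,1\{|s|\le s_1\}.\tag{C.2}$$

The second gives a matching lower bound for $s_1-1\le s\le s_1$ and $|\tilde s|\le1$. Hence

$$Ew_u^2\asymp a^2e^{s_1^2/\sqrt L}=\tau^2e^{-s_1^2/2}.$$

By continuity we can choose $s_1$ so that $nEw_u^2=p\gamma$. Under $g_{\theta(u)}$, the variable $s$ is $N\{0,(1-\mu)^{-1}\}$. Therefore

$$na^2=o(p),\qquad 0\le n(a-Ew_u)\le Cn\tau e^{-s_1^2/2}/s_1=o(p).\tag{C.3}$$

*Step 3: Covariances.* Expanding in Hermite polynomials of $z$ gives

$$Ew_uw_v=\|w_u\|^2\sum_{i\ge0}\pi_i(u'v)^i,\qquad\pi_i\ge0,\qquad\sum\pi_i=1.$$

By (C.2), the set $\{z^2<4(1-\varepsilon)d\}$ carries a fraction at most $e^{-\sqrt L/C}$ of $\|w_u\|^2$. Let $w^*$ be the restriction of $w_u$ to the complement, and let $w_i^*$ be its Hermite component of degree $i$.

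Nelson's (1973) inequality states that $EF(z)F(\tilde z)\le\|F\|_{L^{1+t}}^2$ for standard normal variables with correlation $t\in(0,1)$. Apply it and Hölder's inequality conditionally on $(x_0,y)$ to obtain

$$\sum_it^i\|w_i^*\|^2\le2\|w^*\|^2\exp\Big\{-2(1-\varepsilon)d\,\frac{1-t}{1+t}\Big\}.$$

Taking $t$ fixed and close to 1, we conclude that

$$\sum_{i<(1-2\varepsilon)d}\pi_i\le e^{-\sqrt L/C}.\tag{C.4}$$

*Step 4: Choosing the directions.* Fix orthonormal vectors $o_1,\dots,o_m$ orthogonal to $V_0$. Let $\mathcal N$ be a $d^{-2}$-net of the unit sphere of the space orthogonal to these vectors and to $V_0$, with $\log|\mathcal N|\le Cp\log L$. For $t\in\mathcal N$, put $u_l(t)=\sqrt\varepsilon\,o_l+\sqrt{1-\varepsilon}\,t$. Let $S_l(t)$ be the centered sample sum of $w_{u_l(t)}$.

We have $u_l(t)'u_l(\tilde t)=\varepsilon+(1-\varepsilon)t'\tilde t$. Let $k$ be the largest even integer not exceeding $(1-4\varepsilon)d$. Expand the covariance in powers of $t'\tilde t$. By (C.4) and a binomial tail bound, powers below $k$ have total weight at most $e^{-\sqrt L/C}$. Hence

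$$\operatorname{var}\{S_l(t)-S_l(\tilde t)\}\ge2p\gamma\,(1-e^{-\sqrt L/C})\{1-(t'\tilde t)^k\}.$$

On each great circle, the process of Lemma C.1 is a trigonometric polynomial of degree $k$. By Bernstein's derivative inequality, restricting it to $\mathcal N$ lowers its expected maximum by a fraction $O(1/d)$. The Sudakov–Fernique inequality and Lemma C.1 now show that the Gaussian process with the covariance of $S_l$ has expected maximum at least $p(\gamma-3\varepsilon)$.

To transfer this bound to $S_l$, put $M=L^{1/12}$ and $\Phi(S)=M^{-1}\log\sum_te^{MS(t)}$. This differs from $\max S$ by at most $M^{-1}\log|\mathcal N|=o(p)$. Replace the $n$ summands one at a time by Gaussian vectors with the same covariance. For a summand $\xi$ of either kind, the third derivative of $h\mapsto\Phi(S+h\xi)$ on $[0,1]$ is bounded in absolute value by

$$CM^2\langle|\xi|^3e^{hM\xi}\rangle\langle e^{-hM\xi}\rangle.$$

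Here $S$ is the sum of the other summands, and $\langle\cdot\rangle$ averages over $t$ with weights proportional to $e^{MS(t)}$, which are independent of $\xi$. Since $M\tau\to0$, the bound has mean at most $CM^2\tau\|w_u\|^2$. The total error is $O(M^2\tau p\gamma)=o(p)$.

For a maximum $Y$ of sums of independent centered variables bounded by $b$, each sum having variance at most $V$, Klein and Rio (2005) showed that

$$P(Y\le EY-x)\le\exp[-x^2/\{C(V+bEY+bx)\}].$$

In our case $b=C\tau$, $V=p\gamma$, and $EY\le Cp\log L$ by Bernstein's inequality. Taking $x=\varepsilon p$, we find that whp $\max S_l\ge p(\gamma-5\varepsilon)$ for each $l$. Let $u_l$ be a maximizing direction.

*Step 5: The fitted mixture.* Put $W=\sum_lw_{u_l}$. Directions with different indices have inner product at most $1-\varepsilon$ in absolute value. So (C.4) gives $nEW^2=mp\gamma+o(p)$. Since $W\le C\tau$, Bernstein's inequality and a union bound over $\mathcal N^m$ show that whp the sample sum of $W^2$ is also $mp\gamma+o(p)$.

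Let $\bar f=(1-ma)f_0+a\sum_lg_{\theta(u_l)}$. Then $\bar f/f_0\ge(1-ma)(1+W)$. Using $\log(1+W)\ge W-W^2/2$ and (C.3), we obtain

$$G(\bar f)\ge\sum_l\max S_l-\frac{mp\gamma}2-o(p)\ge mp\Big(\frac\gamma2-6\varepsilon\Big).$$

In particular, $\bar f$ is local. Form $f$ by (A.2) with $b=\hat b$. Assumption 1 ensures that $f\in\mathcal M(K,p)$: the surplus standard deviations equal $c\sigma_*$, and the others lie in $[c\sigma_*,\sigma_*]$. The function $f/\bar f-1$ has mean 0 under $\bar f$, so its mean under $f_0$ is $O(a|\hat b|)=o(p/n)$. Now (A.3) completes the proof. ∎

## APPENDIX D: PROOFS OF THE THEOREMS

### Proof of Theorem 1

Whp, $f=\hat f_{K,p}$ is local. Let $V_1$ be the span of $V_0$ and the surplus coefficient vectors. For $j\le K^0$, let $b_j$ be the projection of $\alpha_j\beta_j$ on $V_1^\perp$. Apply Lemma A.2 to $\beta'b_j/|b_j|$ times a bump function around $\theta_j^0$. Only component $j$ contributes to the integral, so $|b_j|\le CH(f)$.

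Let $\bar f$ be the average of $f$ over the part of $x$ orthogonal to $V_1$. Then $f$ and $\bar f$ are related by (A.2). Moreover, $E(f/\bar f-1)=0$ and $H(\bar f)\le H(f)$. By (A.3) and Lemma C.2,

$$2G(\bar f)\ge mp\gamma+n\|s_b-s_{\hat b}\|^2-o(p).\tag{D.1}$$

Let $D=\bar f/f_0-1$, so that $\mathrm{KL}(\bar f)=E\{D-\log(1+D)\}$. The region $|\omega|>T$ contributes $o(1/n)$ to this expectation. Elsewhere $D\ge-o(1)$ by (A.1), so the integrand is at most $C\Psi(D)$. Its ratio to $\Psi(D)$ tends to 1 as $D\to0$.

Suppose first that $m=0$. The second part of Lemma A.1 and (D.1) show that $G(\bar f)$, $nH^2(\bar f)$, and $n\|s_b-s_{\hat b}\|^2$ are all $o(p)$. So is $n\mathrm{KL}(\bar f)$. Equations (A.3) and (A.4) give (1) and (2).

Now let $m\ge1$. The variance ratio constraint puts $\bar f$ in $\mathcal F_m$. Define

$$X=\frac{2nE\Psi(D)}{mp\log d},\qquad Y=\frac{4nEA(D_+)}{mp\log d}.$$

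By (B.1), $Y\le X$. Combining (D.1) with Lemma B.2 gives

$$1+\frac{n\|s_b-s_{\hat b}\|^2}{mp}\le\vartheta-\vartheta X+Y+o(1+X),\qquad\vartheta\in\{0,2\}.$$

The choice $\vartheta=2$ yields $X\le1+o(1)$. The choice $\vartheta=0$ then yields $Y\ge1-o(1)$. Hence $X\to1$, $Y\to1$, and $n\|s_b-s_{\hat b}\|^2=o(p)$. Lemma B.2 now gives $2G(\bar f)\le mp\gamma+o(p)$, and (1) follows from (A.3) and (D.1).

Since $X-Y\to0$, (B.1) shows that for each $\varepsilon>0$ the set $\{|D|\ge\varepsilon\}$ carries a vanishing fraction of $E\Psi(D)$. Therefore

$$2n\mathrm{KL}(\bar f)\sim2nE\Psi(D)\sim mp\log d\sim mp\log\log n,$$

and (2) follows from (A.4).

The sequence $p(n)$ was arbitrary, so the estimates are uniform. A union bound over the candidates gives the stated probability. Finally, $\mathrm{AC}(K,p)$ is the mean of $2G(\hat f_{K,p})+2n\mathrm{KL}(\hat f_{K,p})$. This variable is nonnegative and has $L^2$ norm $O(n)$, because fitted densities are bounded above and $\mathrm{KL}\le C$ on $\mathcal F$. The exceptional event therefore contributes $o(1)$, which proves (3). ∎

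### Proofs of Theorems 2 and 3

We return to the notation of Section 2. Let $t_p^2=\sum_k\sum_{j>p}(\beta_{kj}^0)^2$, which tends to 0 uniformly over the candidates. Let $\hat B(p)$ be twice the sample sum of $\log(f^0/f_p)$.

We have $|\log(f^0/f_p)|\le Ct_p(1+|\omega|^2)$ and $E(f_p/f^0)=1$, so $B(p)\le Cnt_p^2$. The proof of Lemma A.2 applies to the pair $(f^0,f_p)$. With bump functions times linear functions, it bounds their Hellinger distance below by $t_p/C$. Thus $B(p)\asymp nt_p^2$. The function $B$ is nonincreasing.

By Bernstein's and Markov's inequalities, with probability tending to 1 and uniformly in $p$,

$$\hat B(p)=B(p)+o\{B(p)+p\},\qquad\hat B(p)\ge\hat B(q_n)-C\log n.\tag{D.2}$$

The rest of the argument is deterministic on the event where (D.2), Theorem 1, and Lemma A.1 hold. Up to a term common to all candidates,

$$-2\ell(K,p)=\hat B(p)-K^0p-mp\,\gamma(n/p)+o(p),\qquad m=K-K^0\ge0.\tag{D.3}$$

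For $K<K^0$, Lemmas A.1 and A.2 give $\ell(K,p)\le\ell(K^0,p)-n/C$ and $\mathcal L(K,p)\ge n/C$. Such a model is therefore not selected under a penalty that is $o(n)$. Since $\mathcal R_n=o(n)$, (2) also gives $\mathcal L^*\sim\mathcal R_n$.

*Theorem 2(a).* Uniformly in $p$, we have $\gamma(n/p)\sim\log\log n$. By (D.3), the criterion decreases in $K$ for each $p$, so $\hat K_a=\bar K$. By (D.2), its value at $(\bar K,p)$ exceeds its value at $(\bar K,q_n)$ by at least

$$(\bar K-K^0)\{q_n-p-o(q_n)\}\log\log n .$$

Hence $\hat p_a/q_n\to1$.

*Theorem 2(b).* Put $p^*=n^{1/(1+s)}$, so that $\mathcal R_n\asymp p^*$. Suppose that the loss ratio stays bounded along a subsequence, for some choices of $a$. Then $\hat K_a\ge K^0$, and $B(\hat p_a)=O(p^*)$ gives $\hat p_a\ge p^*/C$. Now (2) forces $\hat p_a\asymp p^*$ and $\hat K_a=K^0$.

Because $(K^0+1,\hat p_a)$ was not preferred, (D.3) gives $a\ge\{1-o(1)\}\log\log n$. Halving $\hat p_a$ then lowers the penalty by at least $p^*\log\log n/C$, while it raises $-2\ell$ by only $O(p^*)$. This contradicts the definition of $\hat p_a$.

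*Theorem 3.* Up to a common term, criterion (4) equals

$$\hat B(p)+K^0p+m[\lambda_n-p\{\gamma(n/p)-2\}]+o(p).\tag{D.4}$$

The function $p\,\gamma(n/p)$ has derivative $\{1+o(1)\}\log\log n$ over the candidate range. In part (a), the quantity in square brackets is therefore at least $2q_n$, so $\hat K=K^0$. Then $\hat p$ minimizes $\{1+o(1)\}\{B(p)+K^0p\}$, and (2) gives efficiency.

In part (b), $B(q_n)\le\mathcal R_n=o(q_n)$. For $m=0$, the minimum of (D.4) over $p$ is $o(q_n)$. For $m\ge1$, it is

$$q_n\{K^0+m(u+2)+o(1)\},$$

and every minimizer satisfies $p\sim q_n$. If $u>u^*$, then $K^0+m(u+2)>0$ for all $1\le m\le\bar K-K^0$, and we conclude as in (a). If $u<u^*$, then this quantity is negative and smallest at $m=\bar K-K^0$. The selected loss is then at least $\{1-o(1)\}q_n\log\log n$, whereas $\mathcal L^*=o(q_n)$. ∎

## REFERENCES

Akaike, H. (1973), "Information Theory and an Extension of the Maximum Likelihood Principle," in *Second International Symposium on Information Theory*, Budapest: Akadémiai Kiadó, pp. 267–281.

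Amari, S., Park, H., and Ozeki, T. (2006), "Singularities Affect Dynamics of Learning in Neuromanifolds," *Neural Computation*, 18, 1007–1065.

Auffinger, A., Ben Arous, G., and Černý, J. (2013), "Random Matrices and Complexity of Spin Glasses," *Communications on Pure and Applied Mathematics*, 66, 165–201.

Birgé, L., and Massart, P. (2007), "Minimal Penalties for Gaussian Model Selection," *Probability Theory and Related Fields*, 138, 33–73.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Breiman, L., and Freedman, D. (1983), "How Many Variables Should Be Entered in a Regression Equation?" *Journal of the American Statistical Association*, 78, 131–136.

Catoni, O. (2007), *PAC-Bayesian Supervised Classification*, Beachwood, OH: Institute of Mathematical Statistics.

Chatterjee, S. (2005), "A Simple Invariance Theorem," arXiv:math/0508213.

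Dacunha-Castelle, D., and Gassiat, E. (1999), "Testing the Order of a Model Using Locally Conic Parametrization," *The Annals of Statistics*, 27, 1178–1209.

Devijver, E. (2015), "Finite Mixture Regression: A Sparse Variable Selection by Model Selection for Clustering," *Electronic Journal of Statistics*, 9, 2642–2674.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023), "Optimal Estimation of High-Dimensional Gaussian Location Mixtures," *The Annals of Statistics*, 51, 62–95.

Gassiat, E., and van Handel, R. (2013), "Consistent Order Estimation and Minimal Penalties," *IEEE Transactions on Information Theory*, 59, 1115–1128.

Hannan, E. J., and Quinn, B. G. (1979), "The Determination of the Order of an Autoregression," *Journal of the Royal Statistical Society*, Ser. B, 41, 190–195.

Hao, Y., and Kasahara, H. (2025), "Estimating the Number of Components in Panel Data Finite Mixture Regression Models With an Application to Production Function Heterogeneity," arXiv:2506.09666.

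Hartigan, J. A. (1985), "A Failure of Likelihood Asymptotics for Normal Mixtures," in *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, pp. 807–810.

Hathaway, R. J. (1985), "A Constrained Formulation of Maximum-Likelihood Estimation for Normal Mixture Distributions," *The Annals of Statistics*, 13, 795–800.

Hui, F. K. C., Warton, D. I., and Foster, S. D. (2015), "Order Selection in Finite Mixture Models: Complete or Observed Likelihood Information Criteria?" *Biometrika*, 102, 724–730.

Kergin, P. (1980), "A Natural Interpolation of $C^K$ Functions," *Journal of Approximation Theory*, 29, 278–293.

Keribin, C. (2000), "Consistent Estimation of the Order of Mixture Models," *Sankhyā*, Ser. A, 62, 49–66.

Khalili, A., Liu, P., Nguyen, H., and Ho, N. (2026), "Joint Estimation and Feature Selection in Overspecified Finite Mixture of Regressions," arXiv:2610.22851.

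Klein, T., and Rio, E. (2005), "Concentration Around the Mean for Maxima of Empirical Processes," *The Annals of Probability*, 33, 1060–1077.

Li, P., Chen, J., and Marriott, P. (2009), "Non-Finite Fisher Information and Homogeneity: An EM Approach," *Biometrika*, 96, 411–426.

Liu, X., and Shao, Y. (2004), "Asymptotics for the Likelihood Ratio Test in a Two-Component Normal Mixture Model," *Journal of Statistical Planning and Inference*, 123, 61–81.

Micchelli, C. A. (1980), "A Constructive Approach to Kergin Interpolation in $\mathbb R^k$," *Rocky Mountain Journal of Mathematics*, 10, 485–497.

Naik, P. A., Shi, P., and Tsai, C.-L. (2007), "Extending the Akaike Information Criterion to Mixture Regression Models," *Journal of the American Statistical Association*, 102, 244–254.

Nelson, E. (1973), "The Free Markoff Field," *Journal of Functional Analysis*, 12, 211–227.

Perry, A., Wein, A. S., and Bandeira, A. S. (2020), "Statistical Limits of Spiked Tensor Models," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 230–264.

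Shibata, R. (1981), "An Optimal Selection of Regression Variables," *Biometrika*, 68, 45–54.

Watanabe, S. (2009), *Algebraic Geometry and Statistical Learning Theory*, Cambridge: Cambridge University Press.

Zhu, H. T., and Zhang, H. (2004), "Hypothesis Testing in Mixture Regression Models," *Journal of the Royal Statistical Society*, Ser. B, 66, 3–16.
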